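\documentclass[3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newproof{pf}{Proof}
\newproof{pfone}{Proof of Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pick}{\mathrm{pick}}

\title{Unit resolution versus binary arithmetic: linear size for affine maps,
exponential size for every other polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A \textsc{cnf} encoding of a constraint detects inconsistency if unit resolution refutes
every partial assignment of the constraint's variables that extends to no solution. We
determine the size of such encodings, with arbitrary auxiliary variables, for the
constraints $z\equiv P(x_1,\dots,x_r)\pmod{2^n}$, where $P$ is a fixed integer polynomial
and all numbers are written with $n$ bits. The size is $O(n)$ if $P$ has degree at most one,
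and $2^{\Theta(n)}$ otherwise. Thus multiplication and squaring require size
$2^{\Theta(n)}$, and we prove the same for division and remainder. The bounds are
unconditional. They follow from a general criterion: if the solutions of a constraint form a
code of $H$ words whose relative distance is at least $1/2-\theta$, for a small absolute
constant $\theta$, then detecting inconsistency takes size $H^{\Omega(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Theoretical framework}

We use the terminology of \cite{bailleux12}. A \emph{constraint} $q$ on a set $V$ of Boolean
variables is given by its set of \emph{solutions}, which are complete assignments on $V$. We
identify an assignment with the set of literals that it makes true. A partial assignment
\emph{falsifies} $q$ if no solution contains it.

The \emph{size} of a \textsc{cnf} formula $\Sigma$ is its number of occurrences of literals.
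For a set $I$ of literals, $\Sigma|_I$ is $\Sigma$ together with a unit clause for each
member of $I$. \emph{Unit resolution} infers a literal of a clause as soon as the negations
of all its other literals have been inferred. It \emph{refutes} a formula if it infers two
opposite literals.

A formula $\Sigma$, which may have variables outside $V$, is an \emph{encoding} of $q$ if,
for every complete assignment $A$ on $V$, $\Sigma|_A$ is satisfiable exactly when $A$ is a
solution. The encoding is \texttt{upi} if unit resolution refutes $\Sigma|_I$ for every
partial assignment $I$ on $V$ that falsifies $q$. It is \texttt{upac} if, whenever $I$ does
not falsify $q$ but $I\cup\{\omega\}$ does, unit resolution on $\Sigma|_I$ infers
$\neg\omega$. A \texttt{upac} encoding of a satisfiable constraint is \texttt{upi}, as one
sees by taking a maximal non-falsifying subset of a falsifying assignment. Lower bounds for
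\texttt{upi} encodings therefore apply to both kinds.

A \emph{code} is a set $C\subseteq\{0,1\}^\ell$. Each word is identified with a set of $\ell$
literals. Throughout the paper,
\[
\lambda=2^{19},\qquad \eta=2^{-\lambda},\qquad \theta=\eta^2/64 .
\]
A code is \emph{wide} if any two of its words differ in at least $(1/2-\theta)\ell$
positions. A constraint \emph{contains} $C$ if there are a partial assignment $\rho$ and
$\ell$ further variables, called the \emph{window}, such that $C$ is exactly the set of
restrictions to the window of the solutions extending $\rho$.

A \emph{monotone circuit} has \textsc{and} and \textsc{or} gates with two arguments each. Our
circuits have one input for each of the $2\ell$ literals, so they can be evaluated on any set
of literals. A circuit \emph{checks} $C$ if it outputs $0$ on every word of $C$ and $1$ on
every set of literals that is contained in no word of $C$. Logarithms are in base two.

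\subsection{Motivation}

Bailleux \cite{bailleux12} shows that a polynomial \texttt{upi} encoding can always be turned
into a polynomial \texttt{upac} encoding. What remains is to know which constraints have
either one. He lists positive answers for enumerative, cardinality and pseudo-Boolean
constraints, and names arithmetic constraints as an open case.

This case matters because bit-vector solvers hand arithmetic to a \textsc{sat} solver one bit
at a time. Addition has small encodings with complete propagation. For multiplication, such
encodings have been computed only for very small operands \cite{brain16}. A polynomial
\texttt{upi} encoding of multiplication would give polynomial circuits for factoring, so none
is expected. That argument rests on an unproved assumption. It also cannot give the right
order of growth, since factoring takes subexponential time. We want an unconditional answer
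that is tight, and we want to know exactly where the difficulty begins.

\subsection{Contribution}

For a fixed integer polynomial $P$, we show that the constraint
$z\equiv P(x_1,\dots,x_r)\pmod{2^n}$ on $n$-bit numbers has a \texttt{upac} encoding of size
$O(n)$ if $P$ has degree at most one. Otherwise its smallest \texttt{upi} encoding has size
$2^{\Theta(n)}$. Up to the constant in the exponent, no use of auxiliary variables then
improves on listing all implied clauses. The same holds for the exact product $xy=z$, for
division, for remainder, and for multiplication by almost every odd $n$-bit constant.

The bounds also limit search. For each of these hard constraints and every polynomial-size
encoding with clauses of at most three literals, some inconsistent partial assignment needs
tree-like resolution refutations of size $2^{\Omega(n/\log n)}$.

All this comes from one criterion. A monotone circuit that checks a wide code of $H$ words
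has $H^{\Omega(1)}$ gates. No linearity or other structure of the code is assumed. Our
constants are extremely small, and all lower bounds are to be read asymptotically.

\section{Technical results}

We first prove the criterion, then transfer it to encodings, and finally find wide codes
inside arithmetic constraints.

\begin{thm}\label{circuit}
There are constants $\alpha>0$ and $H_0$ such that every monotone circuit that checks a wide
code of $H\ge H_0$ words has at least $H^{\alpha}$ gates.
\end{thm}

The proof needs three lemmas. Fix a wide code $C$ with $H$ words, where $H$ is large enough
that $t\ge1$ below, and put
\[
h=\lfloor\log H\rfloor,\quad t=\Big\lfloor\frac{h}{40\lambda}\Big\rfloor,\quad k=20t,\quad
N=200\lambda t,\quad M_0=\frac{12N^2}{t},\quad M=\lambda M_0,\quad R=2^{\lambda t/100}.
\]
Then $40\lambda t\le h\le80\lambda t$ and $M=480000\lambda^3t$. A set of at most $M$ elements
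has at most $R$ subsets of size at most $2k$, because
\begin{equation}\label{few}
\sum_{i\le 2k}\binom Mi\le\Big(\frac{eM}{2k}\Big)^{2k}
=(12000\,e\lambda^3)^{40t}\le2^{2880t}\le R .
\end{equation}
A random word $\chi$ is always uniform in $C$. For a literal $\omega$, let
$\epsilon(\omega,\chi)$ be $1$ if $\omega\in\chi$ and $-1$ otherwise.

The first lemma says that a fixed test on many random literals correlates with very few
words. It is the only place where the distance of the code is used.

\begin{lem}\label{corr}
There is a distribution on a set $X$ of literals, giving equal probability to opposite
literals, with the following properties. The set $X$ has at most $R^{300}$ subsets of size at
most $t$. For every $j\ge k$ and every $F:X^j\to[-1,1]$,
\[
\E_\chi\Big|\,\E_{\omega_1,\dots,\omega_j}\Big[F(\omega_1,\dots,\omega_j)
\prod_{i=1}^j\epsilon(\omega_i,\chi)\Big]\Big|\le R^{-1000},
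\]
where the $\omega_i$ are drawn independently.
\end{lem}

\begin{pf}
View the words as $\pm1$ vectors, with the inner product $\langle\cdot,\cdot\rangle$ obtained
by averaging over the $\ell$ positions. Distinct words have inner product at most
$2\theta=\eta^2/32$. Fix $\chi$, and let $Z$ be the set of words $\chi'$ with
$\langle\chi,\chi'\rangle<-\eta/4$. If $Z$ is not empty, its mean vector $\mu$ satisfies
\[
\eta^2/16<\langle\mu,\chi\rangle^2\le\langle\mu,\mu\rangle\le1/|Z|+\eta^2/32 .
\]
So $|Z|<32/\eta^2$. Two independent random words therefore satisfy
$|\langle\chi,\chi'\rangle|>\eta/4$ with probability at most $33/(\eta^2H)$.

Draw a list of $32h/\eta^2$ independent uniform positions, and let $r(\chi,\chi')$ be the
inner product averaged over this list. By Hoeffding's inequality, for each pair of words it
differs from $\langle\chi,\chi'\rangle$ by more than $\eta/4$ with probability at most
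$2e^{-h}$. Hence we can fix a list for which
$\Pr_{\chi,\chi'}[|r|>\eta/2]\le35\eta^{-2}2^{-h}$. As $2^{-h}\le\eta^{2k}$,
\[
\E_{\chi,\chi'}|r|^k\le(\eta/2)^k+35\eta^{2k-2}\le\eta^k .
\]
Draw a literal by choosing a uniform entry of the list and a uniform sign. The support $X$
has at most $5120\lambda4^\lambda t$ elements. So it has at most
$(5120e\lambda4^\lambda)^t\le2^{3\lambda t}=R^{300}$ subsets of size at most $t$.

Finally, let $s(\chi)$ be the sign of the inner expectation in the statement. We have
$\E_\omega[\epsilon(\omega,\chi)\epsilon(\omega,\chi')]=r(\chi,\chi')$. By the
Cauchy--Schwarz inequality, the square of the left side is at most
\[
\E_{\omega_1,\dots,\omega_j}\Big(\E_\chi\Big[s(\chi)\prod_i\epsilon(\omega_i,\chi)\Big]\Big)^2
=\E_{\chi,\chi'}\big[s(\chi)s(\chi')\,r(\chi,\chi')^j\big]\le\eta^k=R^{-2000}.
\quad\square
\]
\end{pf}

From now on, random sequences have independent entries drawn from this distribution. The
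letter $w$ denotes a sequence in $X^N$, and $\sigma$ a sequence in $X^M$. In unions and
inclusions, a sequence stands for the set of its entries.

The second lemma says that, for almost every $w$ in a family, a random $\sigma$ contains a
member of the family once $t$ literals are borrowed from $w$.

\begin{lem}\label{frag}
Every $A\subseteq X^N$ has a subset $A^*$ with $\Pr[w\in A\setminus A^*]\le2^{-t}$ and the
following property. For each $w\in A^*$, with probability at least $1-R^{-100}$ over
$\sigma$, there is a set $K\subseteq w$ with $|K|\le t$ such that $K\cup\sigma$ contains a
member of $A$.
\end{lem}

\begin{pf}
Say that $\tau\in X^{M_0}$ \emph{fails} for $w$ if no $K\subseteq w$ with $|K|\le t$ makes
$K\cup\tau$ contain a member of $A$. Generate independent $w$ and $\tau$ as follows. Draw
$Z\in X^{N+M_0}$ and, independently, a uniform sequence $J$ of $N$ distinct positions. Let
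$w=Z_J$, and let $\tau$ consist of the remaining entries.

Whenever possible, let $J_0$ be the first sequence of $N$ distinct positions with
$Z_{J_0}\in A$. It depends only on $Z$, and it exists if $w\in A$. If $J$ and $J_0$ share at
most $t$ positions, the entries at these positions form a suitable $K$. Thus
\[
\Pr[w\in A\text{ and }\tau\text{ fails for }w]\le\binom Nt\Big(\frac{N}{N+M_0}\Big)^t
\le\Big(\frac{eN^2}{tM_0}\Big)^t\le4^{-t}.
\]
Let $A^*$ consist of the $w\in A$ for which $\tau$ fails with probability at most $2^{-t}$.
Markov's inequality gives the bound on $A\setminus A^*$. The sequence $\sigma$ consists of
$\lambda$ independent copies of $\tau$. For $w\in A^*$, all of them fail with probability at
most $2^{-\lambda t}=R^{-100}$. $\square$
\end{pf}

For $I\subseteq\{1,\dots,M\}$, put
\[
\epsilon_I(\sigma,\chi)=\prod_{j\in I}\epsilon(\sigma_j,\chi),\qquad
\kappa_d(\sigma,\chi)=\sum_{|I|\le d}\epsilon_I(\sigma,\chi).
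\]
Each $\epsilon(\sigma_j,\chi)$ has mean zero, so $\E_\sigma\kappa_d(\sigma,\chi)=1$ for every
$\chi$. By (\ref{few}), $|\kappa_d|\le R$ when $d\le2k$.

A \emph{probe} is a map $K$ that sends each $\sigma\in X^M$ to a set of at most $t$ literals
of $X$, and that takes at most $R$ different values. Its \emph{value at} $\chi$ is
\[
\Phi_K(\chi)=\E_\sigma\big[\kappa_k(\sigma,\chi)\,\one\{K(\sigma)\subseteq\chi\}\big].
\]
Always $|\Phi_K(\chi)|\le R$. If $K$ is constantly $K_0$, then
$\Phi_K(\chi)=\one\{K_0\subseteq\chi\}$.

Here is the idea. The full sum $\kappa_M$ equals $2^M\one\{\sigma\subseteq\chi\}$. With
$\kappa_M$ in place of $\kappa_k$, the value would be the probability that
$K(\sigma)\subseteq\chi$ for a sequence $\sigma$ drawn inside $\chi$. This probability is
zero if some gate rejects $\chi$ and accepts every $K(\sigma)\cup\sigma$. For the truncated
sum we shall prove, gate by gate, that the value is almost zero. Errors would normally grow
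with the depth of the circuit. The next lemma prevents this, since it bounds a value by the
\emph{squares} of earlier values.

\begin{lem}\label{square}
Let $K$ be a probe and let $D\subseteq X^M$. For each $\sigma\in D$, let $K_\sigma$ be a
probe all of whose sets are contained in $K(\sigma)\cup\sigma$. Then there is a function
$\delta:C\to[0,\infty)$ with $\E_\chi\delta(\chi)\le R^{-996}$ such that, for all $\chi\in C$,
\begin{equation}\label{step}
|\Phi_K(\chi)|\le R\Pr[\sigma\notin D]
+R\,\E_\sigma\big[\one_D(\sigma)\,\Phi_{K_\sigma}(\chi)^2\big]+\delta(\chi).
\end{equation}
\end{lem}

\begin{pf}
Consider
\[
\Psi(\chi)=\E_\sigma\big[\one_D(\sigma)\,\one\{K(\sigma)\subseteq\chi\}\,
\kappa_{k+2t}(\sigma,\chi)\,\Phi_{K_\sigma}(\chi)^2\big].
\]
Its absolute value is at most the second term on the right of (\ref{step}). We show that
$\Psi$ is close to $\Phi_K$.

Expand the square using two further independent sequences $\sigma',\sigma''$:
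\[
\Phi_{K_\sigma}(\chi)^2=\E_{\sigma',\sigma''}\big[\kappa_k(\sigma',\chi)\,
\kappa_k(\sigma'',\chi)\,\one\{K_\sigma(\sigma')\cup K_\sigma(\sigma'')\subseteq\chi\}\big].
\]
The set $(K_\sigma(\sigma')\cup K_\sigma(\sigma''))\setminus K(\sigma)$ has at most $2t$
literals, and all of them occur in $\sigma$. Let $J$ be the set of positions of their first
occurrences. It does not depend on $\chi$. When $K(\sigma)\subseteq\chi$, the last indicator
equals
\[
\prod_{j\in J}\frac{1+\epsilon(\sigma_j,\chi)}2
=2^{-|J|}\sum_{J'\subseteq J}\epsilon_{J'}(\sigma,\chi).
\]
Multiply this by $\kappa_{k+2t}(\sigma,\chi)$, using
$\epsilon_I\epsilon_{J'}=\epsilon_{I\triangle J'}$. The coefficient $d_I$ of $\epsilon_I$ in
the product is the fraction of sets $J'\subseteq J$ with $|I\triangle J'|\le k+2t$. It lies
in $[0,1]$, it equals $1$ if $|I|\le k$, and it equals $0$ if $|I|>k+4t$. So the product is
\[
\kappa_k(\sigma,\chi)+\sum_{k<|I|\le k+4t}d_I\,\epsilon_I(\sigma,\chi).
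\]
In the contribution of the first summand, the factors $\kappa_k(\sigma',\chi)$ and
$\kappa_k(\sigma'',\chi)$ average to $1$. Therefore
\begin{equation}\label{split}
\Psi(\chi)=\E_\sigma\big[\one_D(\sigma)\,\one\{K(\sigma)\subseteq\chi\}\,
\kappa_k(\sigma,\chi)\big]+\Delta(\chi),
\end{equation}
where $\Delta(\chi)$ is the sum of the terms
\[
\one\{K_0\subseteq\chi\}\cdot\E_{\sigma,\sigma',\sigma''}\big[\one_D(\sigma)\,
\one\{K(\sigma)=K_0\}\,d_I\,
\epsilon_I(\sigma,\chi)\,\epsilon_{I'}(\sigma',\chi)\,\epsilon_{I''}(\sigma'',\chi)\big].
\]
Here $K_0$ ranges over the sets taken by $K$, and $k<|I|\le k+4t$ and $|I'|,|I''|\le k$.
Since $k+4t\le2k$, there are at most $R^4$ terms.

In each term, $\one_D\one\{K(\sigma)=K_0\}d_I$ lies in $[0,1]$ and does not depend on $\chi$.
It multiplies more than $k$ signs of independently drawn literals. Average out the other
entries of the three sequences and apply Lemma \ref{corr}. The term has mean absolute value
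at most $R^{-1000}$. Hence $\delta=|\Delta|$ has mean at most $R^{-996}$. The expectation in
(\ref{split}) differs from $\Phi_K(\chi)$ by at most $R\Pr[\sigma\notin D]$, which gives
(\ref{step}). $\square$
\end{pf}

\begin{pfone}
Suppose that a circuit with $T$ gates checks $C$ and that $T+1\le2^{t/2}$. We derive a
contradiction. Since $t\ge h/(80\lambda)$, this proves the theorem with
$\alpha=1/(200\lambda)$ and a large enough $H_0$. By a \emph{node} we mean an input or a
gate, and $o$ is the output node.

\emph{Step 1: a family for each node.}
For the input of a literal $\omega$, let $A_\omega$ be the set of $w\in X^N$ in which
$\omega$ occurs. For a gate $g$ with arguments $g_1,g_2$, use Lemma \ref{frag} to define
\[
A_g=(A_{g_1}\cup A_{g_2})^*\ \text{ if }g=g_1\vee g_2,\qquad
A_g=(A_{g_1}\cap A_{g_2})^*\ \text{ if }g=g_1\wedge g_2 .
\]
By induction, a sequence $w$ accepted by $g$ belongs to $A_g$ unless it was discarded at
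some gate. A random $w$ is contained in some word with probability at most
$H2^{-N}\le2^{-t}$. Otherwise the circuit accepts it. Hence
$\Pr[w\notin A_o]\le(T+1)2^{-t}\le2^{-t/2}$. Cutting $\sigma$ into $M/N\ge2\lambda$ blocks of
length $N$, we get
\begin{equation}\label{top}
\Pr[\sigma\text{ contains no member of }A_o]\le2^{-\lambda t}=R^{-100}.
\end{equation}
If a set $Z$ of literals contains a member of $A_g$, let $\pick_g(Z)$ be the first such
member.

\emph{Step 2: probes and error functions.}
For each node $g$ and each $w\in A_g$ we define a probe $K_{g,w}$, all of whose sets are
contained in $w$, and a function $\delta_{g,w}:C\to[0,\infty)$.

For the input of $\omega$, the probe is constantly $\{\omega\}$ and $\delta_{\omega,w}=0$.

For a gate $g$, let $D_{g,w}$ be the set of $\sigma$ for which the set $K$ of Lemma
\ref{frag} exists. Let $K_{g,w}(\sigma)$ be such a set for $\sigma\in D_{g,w}$, and the empty
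set otherwise. By (\ref{few}) this is a probe, and $\Pr[\sigma\notin D_{g,w}]\le R^{-100}$.
For $\sigma\in D_{g,w}$, write $Z_\sigma=K_{g,w}(\sigma)\cup\sigma$.

A \emph{rule} selects, for each $\sigma\in D_{g,w}$, an argument $g'$ of $g$ such that
$Z_\sigma$ contains a member of $A_{g'}$. For an \textsc{or} gate we use one rule, which
selects the first such argument. For an \textsc{and} gate we use two rules: always select
$g_1$, and always select $g_2$. For each rule, apply Lemma \ref{square} to $K_{g,w}$ and
$D_{g,w}$, with
\[
K_\sigma=K_{g',\,\pick_{g'}(Z_\sigma)} .
\]
The sets of this probe lie in $\pick_{g'}(Z_\sigma)\subseteq Z_\sigma$, as required. Let
$\delta_{g,w}$ be the sum of the one or two resulting functions. Its mean is at most
$2R^{-996}$.

Apply Lemma \ref{square} once more. This time $K$ is constantly empty, $D$ is the set of
$\sigma$ containing a member of $A_o$, and $K_\sigma=K_{o,\pick_o(\sigma)}$. Call the
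resulting function $\delta_*$. None of the choices made so far depends on a particular word.

\emph{Step 3: choice of a word.}
We want $\chi\in C$ such that $\delta_*(\chi)\le1/2$ and
\begin{equation}\label{good}
\E_\sigma\big[\delta_{g,\,\pick_g(K_0\cup\sigma)}(\chi)\big]\le R^{-100}
\end{equation}
for every node $g$ and every $K_0\subseteq X$ with $|K_0|\le t$. The integrand is taken to be
zero where $\pick_g$ is undefined. For inputs the condition is trivial. There are at most
$TR^{300}\le R^{301}$ other conditions, and each left side has mean at most $2R^{-996}$. By
Markov's inequality, a random word fails some requirement with probability at most
$2R^{-996}+2R^{301}R^{-896}<1$. Fix a word $\chi$ that meets all of them.

\emph{Step 4: induction over the circuit.}
We claim that, for every node $g$ that outputs $0$ on $\chi$ and every $w\in A_g$,
\begin{equation}\label{claim}
|\Phi_{K_{g,w}}(\chi)|\le R^{-10}+\delta_{g,w}(\chi).
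\end{equation}
For the input of a literal $\omega\notin\chi$, the left side is zero.

Let $g$ be a gate that outputs $0$ on $\chi$. One of its rules selects only arguments that
output $0$ on $\chi$. Indeed, both arguments do so for an \textsc{or} gate, and at least one
does for an \textsc{and} gate. Use this rule. For $\sigma\in D_{g,w}$, abbreviate
$\phi_\sigma=|\Phi_{K_\sigma}(\chi)|$ and
$\delta_\sigma=\delta_{g',\pick_{g'}(Z_\sigma)}(\chi)$. We know that $\phi_\sigma\le R$ and,
by induction, that $\phi_\sigma\le R^{-10}+\delta_\sigma$. Hence
\[
\phi_\sigma^2\le R^{-10}\phi_\sigma+\phi_\sigma\delta_\sigma\le R^{-20}+2R\,\delta_\sigma .
\]
There are at most two choices for $g'$ and at most $R$ choices for the set
$K_{g,w}(\sigma)$. Summing (\ref{good}) over these choices gives
$\E_\sigma[\one_{D_{g,w}}\delta_\sigma]\le2R^{-99}$. Now (\ref{step}) yields
\[
|\Phi_{K_{g,w}}(\chi)|\le R^{-99}+R\,(R^{-20}+4R^{-98})+\delta_{g,w}(\chi)
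\le R^{-10}+\delta_{g,w}(\chi).
\]
This proves (\ref{claim}).

The output $o$ rejects $\chi$. By (\ref{top}), the same computation therefore applies to the
constantly empty probe of Step 2. That probe has value $1$, so
$1\le R^{-10}+\delta_*(\chi)\le R^{-10}+1/2$, a contradiction. $\square$
\end{pfone}

We now pass to encodings. The \emph{width} of a resolution refutation is the size of its
largest clause.

\begin{thm}\label{enc}
There are constants $\beta>0$ and $H_1$ such that the following holds for every constraint
$q$ that contains a wide code of $H\ge H_1$ words.
\begin{enumerate}
\item Every \texttt{upi} encoding of $q$ has size at least $H^\beta$.
\item Let $\Sigma$ be any encoding of $q$ of size $S$ whose clauses have at most three
literals. Then some partial assignment $I$ falsifies $q$ and is such that every resolution
refutation of $\Sigma|_I$ has width at least $\beta\log H/\log(2S+1)-3$.
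\end{enumerate}
\end{thm}

\begin{pf}
Let $C$ be the code and $\rho$ the corresponding partial assignment. Let $\Sigma$ be an
encoding of size $S$. Every window variable occurs in $\Sigma$, since otherwise $C$ would
have two words at distance one. Literals of $\rho$ on variables absent from $\Sigma$ can be
ignored.

For the first part, unroll unit resolution into stages, as in \cite{bknw09,bailleux12}. Let
$u_{\omega,0}$ be the circuit input of $\omega$ if $\omega$ is a window literal. Let it be
$1$ if $\omega\in\rho$, and $0$ in all other cases. For $0\le i<2S$, put
\[
u_{\omega,i+1}=u_{\omega,i}\vee\bigvee_{c\in\Sigma,\ \omega\in c}\ \
\bigwedge_{\omega'\in c\setminus\{\omega\}}u_{\neg\omega',i}.
\]
The output is $\bigvee_v(u_{v,2S}\wedge u_{\neg v,2S})$. After the constants are eliminated,
this is a monotone circuit with $O(S^3)$ gates. It accepts a set $I$ of window literals
exactly when unit resolution refutes $\Sigma|_{\rho\cup I}$.

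The circuit rejects every word of $C$, because the formula is then satisfiable. It accepts
every contradictory set. If $I$ is not contradictory and lies in no word, then $\rho\cup I$
falsifies $q$, and the \texttt{upi} property shows that $I$ is accepted. So the circuit
checks $C$, and Theorem \ref{circuit} gives $S=\Omega(H^{\alpha/3})$.

For the second part, let $W$ be the least number such that $\Sigma|_I$ has a refutation of
width at most $W$ for every $I$ that falsifies $q$. There are at most $U=(2S+1)^{W+3}$
clauses with at most $W+3$ literals on the variables of $\Sigma$. Use one node for each such
clause and each of $U$ stages. Initially, the clauses of $\Sigma|_\rho$ get the value $1$,
the unit clauses of window literals get the circuit inputs, and all others get $0$. A clause
is present at the next stage if it is already present, or if two clauses that resolve to it
are. The node of the empty clause at the last stage checks $C$, for the same reasons as
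above. The circuit has $O(U^4)$ gates, so $U=\Omega(H^{\alpha/4})$.

Both parts follow with $\beta=\alpha/5$ and a large enough $H_1$. $\square$
\end{pf}

It remains to find wide codes in arithmetic. They are the high-order bits of an arithmetic
progression with a random step.

\begin{lem}\label{hash}
Let $f\ge1$ and $s\ge4f$ be integers, and put $h=\lfloor\theta^2s/2\rfloor$ and
$\ell=s-h-f$. Let $A$ and $Q$ be random integers, possibly dependent, such that
$Q\bmod2^s$ is uniform on a fixed nonzero residue class modulo $2^f$. Let $b$ be uniform in
$\{0,\dots,2^{s-h}-1\}$ and independent of $(A,Q)$. For $0\le u<2^h$, let $W_u$ consist of
the $\ell$ high-order bits of the $s$-bit number
\[
Y_u=\big(A+Q\,(u+2^hb)\big)\bmod2^s .
\]
With probability at least $1-(2/e)^{\theta^2s}$, the $W_u$ form a wide code of $2^h$ words.
\end{lem}

\begin{pf}
Fix $u\ne u'$. The number $Q$ is $2^i$ times an odd number, with $i<f$. Given $(A,Q)$, the
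number $Y_u$ is therefore uniform on a residue class modulo $2^{h+i}$. So $W_u$ is uniform
and independent of $(A,Q)$.

Write $u'-u$ as $2^j$ times an odd number, so that $j<h$. Then $Q(u'-u)\bmod2^s$ is uniform
on a residue class modulo $2^{f+j}$. Its $\ell$ high-order bits form a uniform number $G$,
which is independent of $W_u$.

Adding $Q(u'-u)$ to $Y_u$ shows that $W_{u'}$ is congruent to $W_u+G$ or to $W_u+G+1$ modulo
$2^\ell$. Hence the pair $(W_u,W_{u'})$ takes each value with probability at most
$2\cdot4^{-\ell}$, which is twice the probability for two independent uniform words. By
Hoeffding's inequality, its distance is below $(1/2-\theta)\ell$ with probability at most
$2e^{-2\theta^2\ell}$. There are fewer than $2^{2h-1}$ pairs, and $\ell\ge s/2$. The total
probability is thus at most $2^{\theta^2s}e^{-\theta^2s}$. $\square$
\end{pf}

For $P\in\mathbb Z[x_1,\dots,x_r]$ and $m\ge n$, let $q_{P,n,m}$ be the constraint
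\[
z\equiv P(x_1,\dots,x_r)\pmod{2^m}
\]
on the bits of the $n$-bit numbers $x_1,\dots,x_r$ and of the $m$-bit number $z$. The case
$m=n$ is bit-vector arithmetic. For a suitable $m=O(n)$ it is the exact equation $z=P(x)$,
with $z$ in two's complement if $P$ takes negative values.

\begin{thm}\label{dich}
Let $P$ be a fixed integer polynomial, and let $m\ge n$.
\begin{enumerate}
\item If $P$ has degree at most one, then $q_{P,n,m}$ has a \texttt{upac} encoding of size
$O(m)$.
\item If $P$ has degree at least two and $n$ is large enough in terms of $P$, then
$q_{P,n,m}$ contains a wide code of at least $2^{\theta^2n/5}$ words. Every \texttt{upi}
encoding then has size at least $2^{\beta\theta^2n/5}$. For $m=O(n)$, the smallest
\texttt{upi} and \texttt{upac} encodings have size $2^{\Theta(n)}$.
\end{enumerate}
\end{thm}

\begin{pf}
The first part is the usual encoding of an automaton, see for instance \cite{bacchus07}. Let
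$P=a_0+\sum_ia_ix_i$ and $B=1+\sum_{i\ge0}|a_i|$. Write $x_{i,j}$ and $z_j$ for the bits,
with $x_{i,j}=0$ for $j\ge n$. The constraint holds exactly when there are carries
$\gamma_0=a_0,\gamma_1,\dots,\gamma_m$ in $\{-B,\dots,B\}$ with
\[
\gamma_j+\sum_ia_ix_{i,j}=z_j+2\gamma_{j+1}\qquad(0\le j<m).
\]
Use one variable for each value of each carry. Column $j$ states the equation above and that
each of its two carries has exactly one value. Column $0$ also states $\gamma_0=a_0$. A
column has a bounded number of variables, and we encode it by all its prime implicates.

Suppose that unit resolution stops without a contradiction. Then each literal of a column
that is not false belongs to a solution of that column compatible with the inferred literals.
Consecutive columns share only a carry, so this solution extends column by column in both
directions. Every literal that is not false therefore belongs to a compatible solution of the
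whole formula. This gives the \texttt{upac} property.

For the second part, rename the variables so that $P_1=\partial P/\partial x_1$ is not
constant. Choose $i$ such that $P_2=\partial P_1/\partial x_i$ is a nonzero polynomial, and a
point $p\in\mathbb N^r$ with $P_1(p)P_2(p)\ne0$. Let $2^{e_1}$ and $2^{e_2}$ be the largest
powers of two dividing $P_1(p)$ and $P_2(p)$. Choose an integer $d>\max(e_1,e_2)$ such that
all coordinates of $p$ are below $2^d$, and put $f=d+e_2$. All these numbers depend only on
$P$.

Let $s=\lfloor n/2\rfloor$, and let $\xi$ be uniform in $\{0,\dots,2^{s-d}-1\}$. Obtain the
point $a$ from $p$ by adding $2^d\xi$ to coordinate $i$. Its coordinates are below $2^s$.
Since $d>e_2$, Taylor expansion gives
\[
P_1(a)=P_1(p)+2^f\pi(\xi),\qquad \pi(\xi)=c\,\xi+2\pi_1(\xi),
\]
where $c$ is odd and $\pi_1$ is an integer polynomial. The difference $\pi(\xi)-\pi(\xi')$ is
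an odd multiple of $\xi-\xi'$, so $\pi$ permutes the residues modulo every power of two.
Hence $Q=P_1(a)$ is, modulo $2^s$, uniform on the class of $P_1(p)$ modulo $2^f$. This class
is nonzero because $f>e_1$.

Put $A=\lfloor P(a)/2^s\rfloor$. By Lemma \ref{hash}, for large $n$ we can fix $\xi$ and $b$
so that the words $W_u$ form a wide code. It has $2^h\ge2^{\theta^2n/5}$ words. Let $x(u)$ be
the point $a$ with $2^s(u+2^hb)$ added to its first coordinate. Its coordinates are below
$2^{2s}\le2^n$. A second Taylor expansion gives
\[
P(x(u))\equiv P(a)+2^sQ\,(u+2^hb)\pmod{2^{2s}}.
\]
So bits $s,\dots,2s-1$ of $z$ form the number $Y_u$. Let $\rho$ fix all bits of
$x_1,\dots,x_r$ as in $x(0)$, except for bits $s,\dots,s+h-1$ of $x_1$, which hold $u$. Take
bits $2s-\ell,\dots,2s-1$ of $z$ as the window. Then $q_{P,n,m}$ contains the code, and
Theorem \ref{enc} gives the lower bound.

Finally, the set of all prime implicates of $q_{P,n,m}$ is a \texttt{upac} encoding, and it
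has at most $3^{rn+m}$ clauses. $\square$
\end{pf}

Taking $P=x_1x_2$ or $P=x_1^2$ settles multiplication and squaring, both truncated and exact.
The first part of the theorem needs the coefficients to be fixed, as the next statement
shows.

\begin{cor}\label{ops}
Each of the following constraints on $n$-bit numbers contains a wide code of $2^{\Omega(n)}$
words, and its smallest \texttt{upi} encoding has size $2^{\Theta(n)}$:
\begin{enumerate}
\item $z\equiv cx\pmod{2^n}$, for all but a fraction $2^{-\Omega(n)}$ of the odd constants
$c<2^n$;
\item $z=\lfloor x/y\rfloor$ and $z=x\bmod y$, with any convention for $y=0$.
\end{enumerate}
\end{cor}

\begin{pf}
The upper bounds are again given by the prime implicates. For the first item, apply Lemma
\ref{hash} with $s=n$, $f=1$, $A=0$ and a uniform odd $Q=c$. A suitable $b$ exists for all
but a fraction $(2/e)^{\theta^2n}$ of the constants. Fix the high-order bits of $x$ to $b$,
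and take the window in $z$.

For the second item, let $s=\lfloor n/3\rfloor$. By the same lemma, choose an odd $c<2^s$ and
a number $b$ such that, with $v_u=u+2^hb<2^s$, the high-order bits of the numbers
$cv_u\bmod2^s$ form a wide code.

For division, fix $y=c$ and $z=2^sv_u$, leaving the bits of $u$ free. The solutions are
$x=2^scv_u+j$ with $0\le j<c$, and they are below $2^{3s}$. Bits $s,\dots,2s-1$ of $x$ form
the number $cv_u\bmod2^s$.

For remainder, fix $y=2^{2s}-c$ and $x=2^{2s}v_u$, again leaving $u$ free. Then
$x\equiv cv_u\pmod y$ and $cv_u\le2^sc-c<y$, so $z=cv_u$. In both cases Theorem \ref{enc}
applies. $\square$
\end{pf}

Ben-Sasson and Wigderson \cite{bsw01} prove the following. Suppose that a formula has $\nu$
variables and clauses of at most three literals, and that all its refutations have width at
least $W\ge3$. Then its tree-like refutations have size at least $2^{W-3}$, and all its
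refutations have size $\exp(\Omega((W-3)^2/\nu))$. Together with the second part of Theorem
\ref{enc}, this gives a bound that assumes nothing about propagation.

\begin{cor}\label{search}
Consider one of the constraints of Corollary \ref{ops}, or $q_{P,n,m}$ for a fixed $P$ of
degree at least two. Let $\Sigma$ be any encoding of it of size $n^{O(1)}$, with $\nu$
variables and clauses of at most three literals. There is a partial assignment $I$ falsifying
the constraint such that tree-like refutations of $\Sigma|_I$ have size
$2^{\Omega(n/\log n)}$, and all resolution refutations have size
$\exp(\Omega(n^2/(\nu\log^2n)))$.
\end{cor}

It is the equality that makes multiplication hard. Each of the inequalities $xy\le z$ and
$xy\ge z$ has a polynomial \texttt{upi} encoding. For the first, introduce variables $p_{ij}$
with clauses $(\neg x_i\vee\neg y_j\vee p_{ij})$. Then encode the pseudo-Boolean inequality
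$\sum2^{i+j}p_{ij}\le\sum2^jz_j$ by the \texttt{upi} encoding of \cite{bbr09}, whose size is
polynomial in the number of terms and the bit length of the coefficients. A partial
assignment falsifies $xy\le z$ exactly when the least possible $x$ and $y$ have a product
above the greatest possible $z$. In that case the inferred literals $p_{ij}$ falsify the
pseudo-Boolean inequality. The second inequality is treated dually, with clauses
$(\neg p_{ij}\vee x_i)$ and $(\neg p_{ij}\vee y_j)$.

\section{Related works}

Three lines of work lead to these results.

The first concerns lower bounds for encodings. Bessiere, Katsirelos, Narodytska and Walsh
\cite{bknw09} related the detection of inconsistency by unit resolution to monotone circuits,
and deduced a superpolynomial bound for the all-different constraint. See also
\cite{bailleux11}. Gwynne and Kullmann \cite{gk14} used this connection for systems of parity
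constraints. Aavani \cite{aavani11} gave a conditional argument against polynomial encodings
of pseudo-Boolean equalities. Brain et al.\ \cite{brain16} generated propagation complete
encodings of small arithmetic components. We know of no earlier unconditional superpolynomial
bound on \texttt{upi} encodings of multiplication.

The second is monotone circuit complexity, which starts with Razborov \cite{razborov85}.
Harnik and Raz \cite{hr00} introduced hard functions that separate random inputs from inputs
with limited independence. This is the closest model for Theorem \ref{circuit}. Cavalar,
Kumar and Rossman \cite{ckr22} improved their bound to $\exp(n^{1/2-o(1)})$ for $n$
variables. Linear systems are treated in \cite{gkrs19}, and bounds of the form
$2^{\Omega(n)}$ for monotone \emph{formulas} appear in \cite{pr17}. Transferring the circuit
bounds just cited would not give a linear exponent, which is why we prove Theorem
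\ref{circuit} from first principles. We claim the criterion and its arithmetic consequences,
and make no claim of priority for the mere existence of a $2^{\Omega(n)}$ monotone circuit
bound.

Several ingredients of that proof are borrowed. Lemma \ref{frag} is one round of the fragment
argument developed for sunflowers and thresholds \cite{alwz21,fknp21}. The sum $\kappa_k$ is
a truncated likelihood ratio, as in pseudo-calibration \cite{bhkkmp19}. The Cauchy--Schwarz
step of Lemma \ref{corr} is the usual one for statistical queries \cite{fgrvx17}. What we add
is the use of probes and the squaring inequality of Lemma \ref{square}.

The third line studies multiplication in other models. Bryant \cite{bryant91} proved an
exponential bound for ordered decision diagrams. Woelfel \cite{woelfel05} strengthened it
using universal hashing, and Lemma \ref{hash} adapts the multiply-add-shift hashing of
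Dietzfelbinger \cite{dietz96}. In proof complexity, Beame and Liew \cite{bl19} gave short
resolution proofs of some identities of multiplier circuits, and Liew \cite{liew26} recently
showed that associativity is hard for resolution. Those results are about identities between
circuits. Ours are about a single operation under a partial assignment, and they hold for
every choice of auxiliary variables.

\section{Concluding remarks and perspectives}

For a fixed polynomial on binary numbers, the question raised in \cite{bailleux12} has a
complete answer up to the constant in the exponent. Affine maps have linear encodings with
full propagation. For every other polynomial, merely detecting inconsistency costs
$2^{\Theta(n)}$.

Three limitations suggest further work. Our constants say nothing about 32 or 64 bits, and
the true exponent for multiplication is unknown. Theorem \ref{circuit} needs a relative
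distance close to $1/2$, and we do not know whether any constant relative distance is enough.
Finally, the bound of Corollary \ref{search} for general resolution is trivial once the
encoding has $n^2/\log^2n$ variables, which includes the schoolbook multiplier. Removing this
restriction would extend the result from unit resolution and tree search to clause learning
on all polynomial encodings.

\begin{thebibliography}{99}
\bibitem{aavani11} A.~Aavani. A family of encodings for translating pseudo-Boolean
constraints into SAT. arXiv:1104.1479, 2011.
\bibitem{alwz21} R.~Alweiss, S.~Lovett, K.~Wu, J.~Zhang. Improved bounds for the sunflower
lemma. \emph{Annals of Mathematics} 194, 2021.
\bibitem{bacchus07} F.~Bacchus. GAC via unit propagation. In \emph{CP}, 2007.
\bibitem{bailleux11} O.~Bailleux. On the expressive power of unit resolution.
arXiv:1106.3498, 2011.
\bibitem{bailleux12} O.~Bailleux. Unit contradiction versus unit propagation.
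arXiv:1204.0731, 2012.
\bibitem{bbr09} O.~Bailleux, Y.~Boufkhad, O.~Roussel. New encodings of pseudo-Boolean
constraints into CNF. In \emph{SAT}, 2009.
\bibitem{bhkkmp19} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra, A.~Potechin. A
nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM Journal
on Computing} 48, 2019.
\bibitem{bl19} P.~Beame, V.~Liew. Towards verifying nonlinear integer arithmetic.
arXiv:1705.04302, 2017.
\bibitem{bsw01} E.~Ben-Sasson, A.~Wigderson. Short proofs are narrow: resolution made
simple. \emph{Journal of the ACM} 48, 2001.
\bibitem{bknw09} C.~Bessiere, G.~Katsirelos, N.~Narodytska, T.~Walsh. Circuit complexity and
decompositions of global constraints. In \emph{IJCAI}, 2009.
\bibitem{brain16} M.~Brain, L.~Hadarean, D.~Kroening, R.~Martins. Automatic generation of
propagation complete SAT encodings. In \emph{VMCAI}, 2016.
\bibitem{bryant91} R.~E.~Bryant. On the complexity of VLSI implementations and graph
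representations of Boolean functions with application to integer multiplication. \emph{IEEE
Transactions on Computers} 40, 1991.
\bibitem{ckr22} B.~P.~Cavalar, M.~Kumar, B.~Rossman. Monotone circuit lower bounds from
robust sunflowers. \emph{Algorithmica} 84, 2022.
\bibitem{dietz96} M.~Dietzfelbinger. Universal hashing and $k$-wise independent random
variables via integer arithmetic without primes. In \emph{STACS}, 1996.
\bibitem{fgrvx17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, Y.~Xiao. Statistical
algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM} 64,
2017.
\bibitem{fknp21} K.~Frankston, J.~Kahn, B.~Narayanan, J.~Park. Thresholds versus fractional
expectation-thresholds. \emph{Annals of Mathematics} 194, 2021.
\bibitem{gkrs19} M.~G\"o\"os, P.~Kamath, R.~Robere, D.~Sokolov. Adventures in monotone
complexity and TFNP. In \emph{ITCS}, 2019.
\bibitem{gk14} M.~Gwynne, O.~Kullmann. On SAT representations of XOR constraints.
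arXiv:1309.3060, 2013.
\bibitem{hr00} D.~Harnik, R.~Raz. Higher lower bounds on monotone size. In \emph{STOC}, 2000.
\bibitem{liew26} V.~Liew. Associativity of multiplication is hard for resolution.
arXiv:2610.08988, 2026.
\bibitem{pr17} T.~Pitassi, R.~Robere. Strongly exponential lower bounds for monotone
computation. In \emph{STOC}, 2017.
\bibitem{razborov85} A.~A.~Razborov. Lower bounds on the monotone complexity of some Boolean
functions. \emph{Doklady Akademii Nauk SSSR} 281, 1985.
\bibitem{woelfel05} P.~Woelfel. Bounds on the OBDD-size of integer multiplication via
universal hashing. \emph{Journal of Computer and System Sciences} 71, 2005.
\end{thebibliography}

\end{document}
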